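# On the Key Redundancy of Constant-Rate Real-Time Secure Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless, fully secure, real-time transmission of a memoryless source with $m$ letters of positive probability, when each source symbol is sent as one of $N$ ciphertext letters. The encoder has private randomness and unrestricted memory. Kaspi and Merhav showed that, under a Markov restriction on the encoder, the least key rate is the Huffman length. We drop the restriction and determine how fast the least key rate approaches the entropy as $N$ grows. For a known source, the gap is governed by rational approximation with denominators up to $N^{N/2}2^{O(N)}$. For almost every source it equals $N^{-mN/(m-1)}2^{O(N)}$, whereas the known partition codes leave a gap polynomial in $1/N$. For an unknown source in a compact class that is the closure of its interior, the minimax gap is exponential in $N$, and we find its exact exponent.

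## I. Introduction

We consider two settings in which a sender, Alice, describes a memoryless source $X$ to a receiver, Bob, symbol by symbol and without error. They share a secret key. An eavesdropper, Eve, sees every packet and must learn nothing about the source. All packets come from an alphabet of size $N$, so the coding rate is $R=\log N$.

In the first setting the source distribution is known. In the second, one code must serve a class of distributions. In both we ask for the *key redundancy*, the excess of the best key rate over the entropy.

Shannon [3] proved that full secrecy needs a key rate of at least $H(X)$. Kaspi and Merhav [1, Theorem 1] studied real-time encoders for which the current source symbol is independent of the past keys given the ciphertexts. In that class the least key rate is the Huffman length $L(X)$, and a constant-rate encoder attains it. They pointed to a trade-off between coding rate and key rate, and gave an achievable region based on prefix codes in [2]. Merhav [8] treated universal encryption for finite-state encrypters of individual sequences.

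The closest work to ours is by Ho, Chan, Grant and Uduwerelle [4]. They measure the key consumed by a one-shot cipher by a mutual information. Their *partition codes*, a form of homophonic substitution [5], consume $H(P)+D(P\|Q)$, where $P$ is the source distribution and $Q$ has denominator $N$. They also show that partition codes need not be optimal, and that finite key and ciphertext alphabets cannot attain $H(P)$ if $P$ has an irrational entry. For almost every $P$, the excess $D(P\|Q)$ decays only polynomially in $N$. A partition code therefore needs $R=\Theta(\log(1/\epsilon))$ to come within $\epsilon$ of the entropy.

We show that $N$ ciphertext letters of suitably unequal probabilities can handle every denominator up to $(N/11)^{N/2}$, provided $N$ is large and the source probabilities are bounded away from zero. We also prove a matching converse for all real-time encoders with $N$ ciphertext letters. Consequently, for almost every source on $m$ letters, the least constant coding rate that permits key rate $H(X)+\epsilon$ is

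$$R=\log\log\tfrac1\epsilon-\log\log\log\tfrac1\epsilon+\log\tfrac{m-1}{m}+o(1),\qquad \epsilon\to0. \tag{1}$$

An unknown source behaves differently. Alice and Bob can learn its distribution, but full secrecy forbids them to adapt the ciphertext statistics to it. We determine the exponent of the resulting loss.

Several tools are borrowed. Unused key is stored as a uniform integer, as in randomness recycling [6], [7]. Binary linear systems with very large denominators are studied in [9], [10]; we obtain the matrix we need from the random matrix theorems of [11]–[13]. Our universal code uses random subset sums as hash functions, as in [14].

Sections II and III treat the known and the unknown source, in that order.

## II. Real-Time Full Secrecy for a Known Source

We first fix notation. Logarithms are binary, $[N]=\{1,\dots,N\}$, and $x^t=(x_1,\dots,x_t)$. An unmarked norm is the $\ell_1$ norm. The source alphabet is $\mathcal X=[m]$ with $m\ge2$. For a probability mass function (pmf), $P\ge\eta$ means that every entry is at least $\eta$. A pmf $Q$ *has denominator* $q$ if $qQ$ is an integer vector. For real $q\ge1$, let

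$$\delta(P,q)=\min\{\|P-Q\|:\ Q\text{ is a pmf with a denominator at most }q\}.$$

Any real vector with integer sum has an *unbiased rounding*. This is a random integer vector with the same sum, whose mean is the given vector and whose coordinates differ from it by less than 1. To obtain one, add a common uniform variable on $[0,1)$ to the partial sums and round them down. In particular, $\delta(P,q)\le m/\lfloor q\rfloor$.

The model is that of [1], with the general encoder of [2, Section 2.2]. The source $\{X_t\}$ is i.i.d. with a positive pmf $P$. Alice and Bob share a sequence $U$ of fair bits, and Alice has private randomness $\{V_t\}$. These three sequences are independent.

By the end of stage $t$, the parties have read the first $M_t$ bits of $U$, denoted $K^t$. The sequence $M_t$ is nondecreasing. For each value of $(X^t,V^t)$, $M_t$ is a stopping time of $U$, and Bob must be able to determine it from the key bits and $Z^t$. Alice sends

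$$Z_t=f_t(K^t,V^t,X^t)\in[N],$$

and Bob recovers $X_t=g_t(K^t,Z^t)$ with probability one. Instantaneous codes with at most $b$ bits per stage are covered by $N=2^b$, since Alice can pad them with private random bits.

A code is *fully secure* if $Z^n$ is independent of $X^n$ for every $n$. Its key rate is $R_K=\limsup_n \frac1n\mathbf E M_n$. For $N\ge m$ we define

$$\rho_N(P)=\inf R_K-H(P),$$

where the infimum is over all fully secure codes. The Markov chain $X_t\leftrightarrow Z^t\leftrightarrow K^{t-1}$ of [1] is not assumed.

**Theorem 1.** *For every $m\ge2$ and $\eta>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $P\ge\eta$,*

$$\frac16\,\delta\big(P,(2N)^{N/2}\big)^2\ \le\ \rho_N(P)\ \le\ \frac3\eta\,\delta\big(P,(N/11)^{N/2}\big)^2 .$$

*Moreover, some fully secure code satisfies the upper bound.*

**Corollary 1.**

*(a) For every positive $P$, $\rho_N(P)=O\big((11/N)^N\big)$.*

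*(b) For Lebesgue-almost every $P$,*

$$\log\frac1{\rho_N(P)}=\frac m{m-1}\,N\log N+O(N).$$

*(c) For positive $P$, key rate $H(P)$ is attainable with some finite $N$ if and only if $P$ is rational. Fix $m$ and $\eta$. If $P\ge\eta$ has least denominator $q$, then the least such $N$ is $(2+o(1))\log q/\log\log q$ as $q\to\infty$.*

Thus, whenever $L(X)>H(X)$, the threshold $L(X)$ of [1] can be beaten at constant rate once the Markov restriction is removed. Part (b) gives (1). In part (c), a partition code would need $N\ge q$. We prove the two halves of the theorem and then the corollary.

### A. Converse

Every fully secure code satisfies

$$\begin{aligned}
\mathbf E M_n&\ge H(K^n|X^n,V^n)\\
&\ge I(U;Z^n|X^n,V^n)\\
&\ge I(U;X^n,Z^n)\\
&=nH(P)+\sum_{t=1}^n I(U;Z_t|Z^{t-1}).
\end{aligned}\tag{2}$$

The first line holds because, given $(X^n,V^n)$, the values of $K^n$ form a prefix-free set. The second holds because $Z^n$ is then a function of $K^n$. The third uses the independence of $U$ and $(X^n,V^n)$. The last uses $H(X^n|Z^n)=nH(P)$ and $H(X^n|U,Z^n)=0$; its one-shot form is in [4, Theorem 7].

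Fix $t$, and condition on a value $z^{t-1}$ of positive probability. Let $\Phi(z)$ be Bob's output if he now receives $z$, with $\Phi(z)=1$ when that output is undefined. The random map $\Phi:[N]\to\mathcal X$ is a function of $U$, and $X_t=\Phi(Z_t)$. The symbol $X_t$ has law $P$. It is independent of $\Phi$ because the source is memoryless, and it is independent of $Z_t$ by secrecy.

Let $\mu$ be the law of $Z_t$, and let $\nu_z$ be the law of $\Phi(z)$. Write $\Phi\mu$ for the pmf $x\mapsto\mu(\Phi^{-1}(x))$. Put

$$\epsilon=I(\Phi;Z_t|Z^{t-1}=z^{t-1})\le I(U;Z_t|Z^{t-1}=z^{t-1}).$$

Apply data processing to the evaluation $\Phi(Z_t)$, first given $\Phi$ and then given $Z_t$. This yields

$$\mathbf E\,D(P\|\Phi\mu)\le\epsilon,\qquad \sum_z\mu(z)D(P\|\nu_z)\le\epsilon. \tag{3}$$

For arbitrary pmfs $\mu'$ on $[N]$ and $Q$ on $\mathcal X$, define

$$F(\mu',Q)=\mathbf E\|\Phi\mu'-Q\|+\sum_z\mu'(z)\|\nu_z-P\|.$$

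By (3) and the inequalities of Pinsker and Jensen,

$$F(\mu,P)\le2\sqrt{2\epsilon\ln2}. \tag{4}$$

Since $\mathbf E\,\Phi\mu'=\sum_z\mu'(z)\nu_z$, the triangle inequality gives

$$\|Q-P\|\le F(\mu',Q)\quad\text{for all }(\mu',Q). \tag{5}$$

The hyperplanes $\mu'(A)=Q(x)$, for $A\subseteq[N]$ and $x\in\mathcal X$, cut the product of the two simplices into polytopes. The function $F$ is affine on each polytope, so it is minimized at a vertex $(\mu^*,Q^*)$ of one of them.

That vertex solves $N+m$ linearly independent equations with integer right-hand sides. Each equation has coefficients in $\{0,\pm1\}$, at most $N+1$ of them nonzero. By Cramer's rule and Hadamard's inequality, $Q^*$ has a denominator at most $(N+1)^{(N+m)/2}$. For large $N$ this is at most $(2N)^{N/2}$. Now (4) and (5) give

$$\delta\big(P,(2N)^{N/2}\big)^2\le F(\mu^*,Q^*)^2\le 8\epsilon\ln2\le6\epsilon .$$

This holds for every $t$ and $z^{t-1}$. Substituting it into (2) proves the lower bound.

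### B. Direct

Consider positive integer *weights* $w_1,\dots,w_N$ with total $\sigma$. A *labeling* is a map $\phi:[N]\to\mathcal X$. Its *load* is the vector whose $x$th coordinate is $\sum_{z:\phi(z)=x}w_z$. A random labeling is *$Q$-fair* if the label of each weight has law $Q$. The weights *balance* $Q$ if some $Q$-fair labeling has load $\sigma Q$ with probability one.

For example, $(1,1,1,2)$ balances $(2/5,3/5)$; compare [4, Example 4]. With probability $2/5$, give the first label to the weight 2. Otherwise give it to two unit weights chosen at random. Partition codes correspond to equal weights.

The first lemma turns balancing weights into a code.

**Lemma 1.** *Suppose that one list of at most $N$ weights balances every member of a finite set $\mathcal Q$ of positive pmfs. Let $Q_t\in\mathcal Q$ be any function of $x^{t-1}$. Then there is a real-time lossless code whose ciphertext law does not depend on the source sequence and which satisfies, uniformly in $n$ and $x^n$,*

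$$\mathbf E[M_n|X^n=x^n]\le\sum_{t=1}^n\log\frac1{Q_t(x_t)}+2\log(n+1)+O(1).$$

*Proof.* The laws of the labelings that balance $Q$ form a nonempty rational polytope, so one of them is rational. Hence there is an integer $T$, common to all $Q\in\mathcal Q$, with the following property. For each $Q$ there are labelings $\phi^Q_0,\dots,\phi^Q_{T-1}$ of load $\sigma Q$ such that, for every $z$ and $x$, exactly $TQ(x)$ indices $i$ satisfy $\phi^Q_i(z)=x$.

Both parties keep a pair of integers $(W,S)$, initially $(0,1)$. At stage $t$, write $Q=Q_t$, $\phi_i=\phi_i^Q$ and $x=x_t$.

1. While $S<T(t+1)^2$, read a key bit $u$ and replace $(W,S)$ by $(2W+u,2S)$.
2. Let $S'=T\lfloor S/T\rfloor$, and test whether $W<S'$. If not, reset $(W,S)$ to $(0,1)$ and return to step 1. Otherwise put $i=W\bmod T$.
3. Alice sends $z\in\phi_i^{-1}(x)$ with probability $w_z/(\sigma Q(x))$. Bob outputs $\phi_i(z)$.
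4. Let $j\in\{0,\dots,TQ(x)-1\}$ be the rank of $i$ among the indices $i'$ with $\phi_{i'}(z)=x$. Both parties replace $(W,S)$ by $\big(\lfloor W/T\rfloor\,TQ(x)+j,\ S'Q(x)\big)$.

Fix the source sequence. We claim that, given the past ciphertexts and test outcomes, $S$ is determined and $W$ is uniform on $\{0,\dots,S-1\}$, independently of the unread key bits. Step 1 and a reset preserve this property. After a passed test, $i$ and $\lfloor W/T\rfloor$ are independent and uniform, and

$$\Pr(i,\ Z_t=z)=\frac1T\cdot\frac{w_z}{\sigma Q(x)}\,\mathbf 1\{\phi_i(z)=x\}.$$

Given $z$, the rank $j$ is therefore uniform and independent of $\lfloor W/T\rfloor$. So step 4 also preserves the claim. Summing over $i$ gives $\Pr(Z_t=z)=w_z/\sigma$. The ciphertexts are thus i.i.d. with this law, whatever the source sequence.

It remains to count key bits. Each bit read raises $\log S$ by 1, and $S<2T(t+1)^2$ throughout stage $t$. Step 4 lowers $\log S$ by $\log(1/Q(x))+O(t^{-2})$. Each test fails with probability at most $(t+1)^{-2}$, and a failure lowers $\log S$ by at most $\log(2T(t+1)^2)$. The expected extra losses are summable over $t$, which gives the bound. ∎

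The next lemma lets a few weights do the work of a large pile of equal ones.

**Lemma 2.** *Let $Q\ge\eta$, let $C=\lceil3/\eta\rceil$, and let $T\ge C$ be an integer. Let $Y$ be a random integer vector with sum $T$, mean $TQ$, and $\|Y-TQ\|_\infty\le T/(4C)$. Then there are at most $3C\log T$ weights with total $T$, and a $Q$-fair labeling of them whose load is $Y$.*

*Proof.* Let $h$ be the largest integer with $C(2^{h+1}-1)\le T$. Expanding $T-C(2^{h+1}-1)$ in binary gives $T=\sum_{j=0}^hc_j2^j$ with integers $C\le c_j\le3C$. Take $c_j$ weights equal to $2^j$. Their number is at most $3C(h+1)\le3C\log T$.

Put $T_j=\sum_{i\ge j}c_i2^{i-j}$ and $Y^{(0)}=Y$. For $j<h$, let $Y^{(j+1)}$ be an unbiased rounding of $(Y^{(j)}-c_jQ)/2$. By induction, $Y^{(j)}$ has sum $T_j$ and mean $T_jQ$, and

$$\|Y^{(j)}-T_jQ\|_\infty\le2^{-j}T/(4C)+2.$$

Use the label counts $Y^{(j)}-2Y^{(j+1)}$ at level $j<h$, and $Y^{(h)}$ at level $h$. The counts at level $j$ have sum $c_j$ and mean $c_jQ$. Since $T<4C2^h$, each count is within 3 of its mean $c_jQ(x)\ge3$, so it is nonnegative. Distribute the labels uniformly at random within each level. The labeling is $Q$-fair, and its load telescopes to $Y$. ∎

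**Lemma 3.** *For all large $k$ there is a matrix $A\in\{0,1\}^{k\times k}$, with row lattice $\Lambda$, such that $\mathbb Z^k/\Lambda$ is cyclic and*

$$\Delta:=|\det A|\ge(k/10.9)^{k/2},\qquad \|A^{-1}\|_{2\to2}\le k.$$

*Proof.* Let $A'$ be a uniform $\pm1$ matrix of order $n=k+1$. Change the signs of rows and columns so that the first row and column are positive. The Schur complement of the corner entry is then $-2A$, where $A$ is uniform on $\{0,1\}^{k\times k}$. Hence $|\det A|=2^{-k}|\det A'|$ and $\|A^{-1}\|_{2\to2}\le2\|A'^{-1}\|_{2\to2}$. We use three published results.

- With probability $1-o(1)$, $|\det A'|\ge\sqrt{n!}\,\exp(-29\sqrt{n\ln n})$ [11, Theorem 1.1].
- There are constants $C'$ and $c<1$ such that, for all $\epsilon\ge0$, the least singular value of $A'$ is at most $\epsilon/\sqrt n$ with probability at most $C'\epsilon+c^n$ [12, Theorem 1.2].
- The probability that $\mathbb Z^k/\Lambda$ is cyclic tends to a positive limit [13, Theorem 1.2].

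Since $4e<10.9$, the three required properties hold together with positive probability. ∎

Fix such a matrix, with rows $A_1,\dots,A_k$. An isomorphism from $\mathbb Z^k/\Lambda$ to $\mathbb Z/\Delta\mathbb Z$ has the form $c\mapsto c\cdot v$ for some $v\in[\Delta]^k$. Thus

$$A_j\cdot v=b_j\Delta\quad\text{with integers }1\le b_j\le k.$$

Every coset of $\Lambda$ contains a vector $\sum_j\theta_jA_j$ with $0\le\theta_j<1$. The entries of this vector are integers between $0$ and $k$. Expanding them in binary shows that every integer $a$ can be written as

$$a=\alpha\Delta+\sum_{i=0}^{\lfloor\log k\rfloor}2^i\,(c_i\cdot v),\qquad c_i\in\{0,1\}^k, \tag{6}$$

where $\alpha$ is an integer with $a/\Delta-k^2\le\alpha\le a/\Delta$. This is the basis of the main construction.

**Lemma 4.** *Fix $m$ and $\eta$. For all large $k$, every pmf $Q\ge\eta$ with a denominator at most $\Delta$ is balanced by some list of at most $k+O(\log^2k)$ weights.*

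*Proof.* All implied constants depend only on $m$ and $\eta$. We first obtain the exact load from a few piles of equal weights. We then remove the bias of the labels with $k$ special weights, and finally compress the piles.

*The piles.* Passing to a multiple, choose a denominator $q$ of $Q$ with $k^3\Delta\le q\le2k^3\Delta$. Put $J=k^8$. For $x<m$, define integers $i_x$ and $a_x$ by

$$JQ(x)=i_x+a_x/q,\qquad 0\le a_x<q.$$

Form a list of binary vectors, with repetitions allowed. Start with $f_1=(1,\dots,1)$, and add the nonzero vectors in the representations (6) of $a_1,\dots,a_{m-1}$. Let $G$ be the sum of their inner products with $v$, so that $G=O(k\log k)\Delta$. Then add the nonzero vectors in the representation of $q-G$. In that representation, the coefficient of $\Delta$ is positive for large $k$.

Call the resulting list $f_1,\dots,f_\ell$, where $\ell=O(\log k)$. Put $g_l=f_l\cdot v>0$ and $g_0=\Delta$. We have

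$$q=\sum_{l=0}^\ell\gamma_lg_l,\qquad a_x=\sum_{l=0}^\ell\alpha_{xl}g_l,$$

with integers $1\le\gamma_l\le2k^3$ and $|\alpha_{xl}|\le2k^3$.

Let pile $l$ consist of $J\gamma_l$ weights equal to $g_l$. The total weight is $Jq$. For now we specify only how many weights of each pile carry each label. Give label $x<m$ to $i_x\gamma_l+\alpha_{xl}$ weights of pile $l$, and label $m$ to the rest. The load is exactly $JqQ$. The count of label $x<m$ in pile $l$ exceeds its fair share by the *bias*

$$d_{xl}=\alpha_{xl}-\gamma_la_x/q.$$

These numbers satisfy $|d_{xl}|\le4k^3$ and $\sum_{l=0}^\ell d_{xl}g_l=0$.

Define real numbers $\lambda_{xj}$ by

$$\sum_{l=1}^\ell d_{xl}f_l=\sum_{j=1}^k\lambda_{xj}A_j. \tag{7}$$

The bound on $A^{-1}$ gives $\sum_j|\lambda_{xj}|\le4\ell k^5$. Taking the inner product of (7) with $v$ gives

$$\sum_j\lambda_{xj}b_j=-d_{x0}. \tag{8}$$

*Removing the bias.* Put $S=k^6$. Remove $S$ weights from pile 1 and replace them by the *special weights* $Sv_1,\dots,Sv_k$, which have the same total. Draw $\xi\sim Q$. Give every special weight the label $\xi$, and lower the count of label $\xi$ in pile 1 by $S$. The load is unchanged, the special weights are labeled fairly, and the biases of the mean counts are still $d_{xl}$.

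In each of the following pairs, the two sets have equal total weight:

- the special weights in the support of $f_l$, and $S$ weights of pile $l$, for $1\le l\le\ell$;
- the special weights in the support of $A_j$, and $Sb_j$ weights of pile $0$, for $1\le j\le k$.

Given such a pair, a letter $x<m$ and a real number $p$, define an *exchange of intensity $p$* as follows. If $p\ge0$, choose a subevent of $\{\xi=m\}$ of probability $p$. On it, relabel the special weights of the pair from $m$ to $x$, and its pile weights from $x$ to $m$. If $p<0$, perform the reverse relabeling on a subevent of $\{\xi=x\}$ of probability $|p|$. An exchange preserves the load.

For every $x<m$, use intensity $d_{xl}/S$ for the pair of $f_l$, and intensity $-\lambda_{xj}/S$ for the pair of $A_j$. The absolute intensities sum to $O((\log k)/k)$, which is less than $\eta$ for large $k$. All the subevents can therefore be chosen disjoint.

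By (7), the probability that a given special weight has label $x$ is unchanged. The mean count of label $x$ in pile $l\ge1$ changes by $-d_{xl}$. By (8), the mean count in pile 0 changes by $-d_{x0}$. All biases now vanish for $x<m$, and hence also for $x=m$.

*Compression.* Every count is within $O(k^7)$ of its mean, and every pile has between $k^8-k^6$ and $2k^{11}$ weights. For large $k$, the counts are therefore nonnegative and Lemma 2 applies to each pile. After scaling by $g_l$, it replaces pile $l$ by $O(\log k)$ fairly labeled weights with the same load. Together with the special weights, this leaves $k+O(\log^2k)$ weights that balance $Q$. ∎

We can now finish the direct part. Take $k=N-\lceil\log^3N\rceil$. For large $N$, Lemma 4 with parameter $\eta/2$ uses at most $N$ weights, and $\Delta\ge(N/11)^{N/2}$. Let $Q$ attain $\delta(P,(N/11)^{N/2})$. Then $Q\ge\eta/2$ for large $N$. Lemmas 4 and 1 give a fully secure code with

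$$R_K-H(P)\le D(P\|Q)\le\frac1{\ln2}\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\le\frac3\eta\|P-Q\|^2. \tag{9}$$

This proves Theorem 1. ∎

### C. Proof of the Corollary

Part (a) follows from $\delta(P,q)\le m/\lfloor q\rfloor$.

For part (c), note that $\rho_N(P)$ is nonincreasing in $N$, and that $\delta(P,q)=0$ exactly when $P$ has a denominator at most $q$. So for $N\ge N_0$, attaining $H(P)$ requires a denominator at most $(2N)^{N/2}$, and a denominator at most $(N/11)^{N/2}$ suffices. Both conditions give $N=(2+o(1))\log q/\log\log q$.

For part (b), put $d=m-1$ and $e_j=\max_{x<m}\operatorname{dist}(jP(x),\mathbb Z)$. The set of $P$ with $e_j<(j\log^2 (2j))^{-1/d}$ has measure $O(1/(j\log^2(2j)))$. By the Borel–Cantelli lemma, for almost every $P$ there is $c>0$ such that

$$e_j\ge c\,\big(j\log^2(2j)\big)^{-1/d}\quad\text{for all }j\ge1. \tag{10}$$

Hence $\delta(P,q)\ge c\,q^{-1-1/d}(\log(2q))^{-2/d}$.

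In the other direction, Dirichlet's simultaneous approximation theorem gives an integer $1\le j\le q$ with $e_j\le q^{-1/d}$. By (10), $j\ge c^dq/\log^2(2q)$. For large $q$ the resulting approximation to $P$ is a pmf, so

$$\delta(P,q)\le 2d\,e_j/j=O(q^{-1-1/d}\log^2q).$$

Thus $\log(1/\delta(P,q))=\frac m{m-1}\log q+O(\log\log q)$, and Theorem 1 gives (b). ∎

*Discussion:* The results concern the peak packet length, as does the constant-rate scheme of [1]. They do not describe the trade-off under an average-length constraint. The construction makes no claim of low complexity, and it leaves the $O(N)$ term in Corollary 1(b) undetermined.

## III. Real-Time Full Secrecy for an Unknown Source

We now keep the model of Section II but assume only that $P\in\mathcal P$. Here $\mathcal P$ is a nonempty compact set of positive pmfs that equals the closure of its interior in the simplex. One code must be lossless and fully secure for every $P\in\mathcal P$. The minimax key redundancy is

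$$\rho_N(\mathcal P)=\inf_{\text{codes}}\ \sup_{P\in\mathcal P}\big(R_K(P)-H(P)\big).$$

For a partition $\pi$ of $\mathcal X$ into $|\pi|$ cells, let $\pi P$ be the induced pmf on the cells. Define

$$\kappa(P)=\min_{|\pi|\ge2}\frac{H(\pi P)}{|\pi|-1}.$$

This function is continuous, and it is positive for positive $P$.

**Theorem 2.** *For every such class $\mathcal P$,*

$$\lim_{N\to\infty}\frac1N\log\frac1{\rho_N(\mathcal P)}=2\min_{P\in\mathcal P}\kappa(P).$$

For binary sources the exponent is $2\min_{P\in\mathcal P} H(P)$. In general, not knowing the source reduces $\log(1/\rho_N)$ from order at least $N\log N$ to order $N$, even though the transmission is infinitely long.

### A. Direct

We need a single list of weights that balances a fine grid of pmfs. We begin with a modular version.

**Lemma 5.** *Let $Q$ be positive, and let $0<\kappa_0<\kappa(Q)$. For an integer $B$, choose a prime $\beta\in[2^{\kappa_0B},2^{\kappa_0B+1}]$ and put $B'=B+\lceil\sqrt B\rceil$. Draw $w_1,\dots,w_{B'}$ independently and uniformly from $[\beta]$. With probability tending to one as $B\to\infty$, the following holds. For every $r\in\mathbb G:=\mathbb F_\beta^{m-1}$, there is a $Q$-fair labeling whose first $m-1$ load coordinates always equal $r$ modulo $\beta$.*

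*Proof.* Let $e_1,\dots,e_{m-1}$ be the standard basis of $\mathbb G$, and let $e_m=0$. For a labeling $\phi$ of any set of positions, put $s(\phi)=\sum_iw_ie_{\phi(i)}$.

*Step 1: $s$ is nearly uniform.* Let $\phi$ label a fixed set of $B$ or $B-2$ positions i.i.d. according to $Q$. Call $\phi$ *typical* if, for every partition $\pi$ with $|\pi|\ge2$, its sequence of cells has probability at most $\beta^{-(|\pi|-1)}2^{-c_1B}$. Since $\kappa_0<\kappa(Q)$, Hoeffding's inequality shows that, for a small constant $c_1>0$, $\phi$ is typical with probability $1-2^{-\Omega(B)}$.

Let $\phi'$ be an independent copy of $\phi$. Let $\pi$ be the partition of $\mathcal X$ into the components of the graph with edges $\{\phi(i),\phi'(i)\}$. The vectors $e_{\phi(i)}-e_{\phi'(i)}$ span a space of dimension $m-|\pi|$. Over the choice of $w$, therefore, $s(\phi)=s(\phi')$ with probability $\beta^{-(m-|\pi|)}$. A given partition $\pi$ can arise only if $\phi$ and $\phi'$ have the same sequence of $\pi$-cells.

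Put $f(r)=|\mathbb G|\Pr_\phi(\phi\text{ is typical},\ s(\phi)=r)$. With $r$ uniform on $\mathbb G$, these facts give

$$\mathbf E_{w,r}f^2\le1+\sum_{|\pi|\ge2}2^{-c_1B},\qquad \mathbf E_{w,r}f=1-2^{-\Omega(B)}.$$

Hence $\mathbf E_{w,r}(f-1)^2=2^{-\Omega(B)}$. Applying the Cauchy–Schwarz inequality and restoring the atypical labelings, we get

$$\mathbf E_{w,r}\Big|\,|\mathbb G|\Pr\nolimits_\phi(s(\phi)=r)-1\Big|=2^{-\Omega(B)}. \tag{11}$$

*Step 2: most residues.* Now let $\phi$ label the first $B$ positions. Call $r$ *good* if $s(\phi)=r$ has positive probability and, given this event, the labels at any two distinct positions have a joint law within $B^{-3}$ of $Q\times Q$. Otherwise call $r$ *bad*.

Estimate (11) holds for $\phi$. It also holds after conditioning on any two labels, since they only shift $s$. This gives $O(B^2)$ normalized probabilities for each $r$. If all of them are within $B^{-4}$ of 1, then $r$ is good by Bayes' rule. Two applications of Markov's inequality give a constant $c_2>0$ such that, with probability $1-o(1)$, at most a fraction $2^{-c_2B}$ of the residues are bad. Fix $w_1,\dots,w_B$ with this property.

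*Step 3: all residues.* Let $\psi$ label the remaining $\lceil\sqrt B\rceil$ positions i.i.d. according to $Q$, and put

$$p(r)=\Pr\nolimits_\psi\big(r-s(\psi)\text{ is bad}\big).$$

Fix an integer $a$ with $ac_2>(m-1)\kappa_0$, and take independent copies $\psi_1,\dots,\psi_a$ of $\psi$. With probability $1-2^{-\Omega(\sqrt B)}$, every pattern in $\mathcal X^a$ occurs as $(\psi_1(i),\dots,\psi_a(i))$ at some position $i$. In that case the linear map from the remaining weights to $(s(\psi_1),\dots,s(\psi_a))$ is onto $\mathbb G^a$. To see this, use the patterns with exactly one entry different from $m$. These $a$ values are then independent and uniform. Therefore

$$\begin{aligned}
\mathbf E_w\max_rp(r)^a&\le\Pr\big(\text{for some }r,\text{ every }r-s(\psi_j)\text{ is bad}\big)\\
&\le2^{-\Omega(\sqrt B)}+|\mathbb G|\,2^{-ac_2B}=2^{-\Omega(\sqrt B)}.
\end{aligned}$$

So with probability $1-o(1)$, we have $p(r)\le B^{-3}$ for all $r$.

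Given $r$, draw $\psi$ conditioned on $r-s(\psi)$ being good. Then draw $\phi$ conditioned on $s(\phi)=r-s(\psi)$. The combined labeling $\chi$ satisfies $s(\chi)=r$. The labels at any two distinct positions have a joint law within $O(B^{-3})$ of $Q\times Q$.

*Step 4: exact fairness.* Suppose that no $Q$-fair labeling is supported on $\{s=r\}$. By the separating hyperplane theorem, there are functions $\theta_i:\mathcal X\to\mathbb R$ of zero $Q$-mean such that

$$\Gamma(\chi):=\sum_i\theta_i(\chi(i))>0\quad\text{whenever }s(\chi)=r.$$

Normalize them so that $\max_{i,x}|\theta_i(x)|=1$. Under the law from Step 3,

$$\mathbf E\Gamma=O(B^{-2}),\qquad \mathbf E\Gamma^2\ge\min_xQ(x)-O(B^{-1}).$$

But $0<\Gamma\le B'$ implies $\mathbf E\Gamma^2\le B'\,\mathbf E\Gamma=O(B^{-1})$. This is a contradiction for large $B$. ∎

Fix $0<\kappa_0<\min_{\mathcal P}\kappa$. By continuity and compactness, there are finitely many positive pmfs with $\kappa>\kappa_0$ whose convex hull $\mathcal H$ contains $\mathcal P$ in its interior. Choose $\eta>0$ such that $Q\ge\eta$ on $\mathcal H$. For each large $B$, some choice of $w$ satisfies Lemma 5 for all these pmfs at once. By mixing labelings, the same $w$ works for every $Q\in\mathcal H$.

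Put $T=\lceil2B'/\eta\rceil$ and $\ell=\lfloor(N-T)/B'\rfloor$. For $0\le j<\ell$, let block $j$ consist of the weights $\beta^jw_1,\dots,\beta^jw_{B'}$. Add $T$ weights equal to $\beta^\ell$. There are at most $N$ weights, and their total $\sigma$ is at least $\beta^\ell$. Let $\mathcal Q$ be the set of members of $\mathcal H$ with denominator $\sigma$. We claim that these weights balance every $Q\in\mathcal Q$.

Label the blocks in order. Let $y_j$ be the load of the first $j$ blocks, and suppose that $\beta^j$ divides every coordinate of $\sigma Q-y_j$. Given the earlier labels, Lemma 5 provides a $Q$-fair labeling of block $j$ for which $\beta^{j+1}$ divides the first $m-1$ coordinates of $\sigma Q-y_{j+1}$. It then divides the last coordinate too, because the coordinates sum to the total of the unlabeled weights.

At the end, $Y=(\sigma Q-y_\ell)/\beta^\ell$ is an integer vector with sum $T$ and mean $TQ$. The blocks have total weight at most $2B'\beta^\ell$. Hence $|Y_x-TQ(x)|\le2B'\le TQ(x)$, and so $Y\ge0$. Labeling the last $T$ weights uniformly at random with counts $Y$ proves the claim.

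For large $N$, every $P\in\mathcal P$ is within $m/\sigma$ of $\mathcal Q$. Apply Lemma 1 with $Q_1$ arbitrary, and with $Q_t$ the member of $\mathcal Q$ nearest to the empirical distribution $\hat P_{t-1}$ of $x^{t-1}$. Then

$$\|Q_t-P\|\le m/\sigma+2\|\hat P_{t-1}-P\|.$$

By the law of large numbers and the divergence bound in (9), every $P\in\mathcal P$ satisfies

$$R_K(P)-H(P)\le\limsup_t\mathbf E\,D(P\|Q_t)\le\frac{m^2}{\eta\,\sigma^2\ln2}.$$

Since $\log\sigma\ge\ell\kappa_0B$, we obtain

$$\liminf_{N\to\infty}\frac1N\log\frac1{\rho_N(\mathcal P)}\ge\frac{2\kappa_0B}{B'}.$$

Letting $B\to\infty$ and then $\kappa_0\uparrow\min_{\mathcal P}\kappa$ completes the direct part.

### B. Converse

As is usual in universal coding, we place a prior on the source. We then show that Bob's decoding map describes the source distribution to high precision, although the map has limited entropy.

Fix an interior point $P_0$ of $\mathcal P$, and a partition $\pi$ with $j+1$ cells that attains $\kappa(P_0)$. Let $\Theta$ be uniform on an $\ell_1$ ball of pmfs with center $P_0$ and radius $\tau$, contained in $\mathcal P$. Let $\Theta'$ be the vector of the first $j$ cell probabilities of $\Theta$. Its differential entropy $h(\Theta')$ is finite and does not depend on $N$.

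Consider any admissible code. For a positive source, full secrecy means that the law of $Z^n$ given $X^n=x^n$ is the same for all $x^n$. Thus the law of $Z^n$ does not depend on $P$.

Fix $t$ and $z^{t-1}$, and use the notation of Section II-A with source $\Theta$. The pmf $\mu$ does not depend on $\Theta$, although $\epsilon$, $\nu_z$ and the law of $\Phi$ may. Suppose that $\mathbf E_\Theta\,\epsilon\le\zeta^2$ for some $0<\zeta\le\tau^2$. Call $z$ *heavy* if $\mu(z)\ge\zeta$. Let $\Psi$ list the cell of $\Phi(z)$ for every heavy $z$.

For heavy $z$, the second inequality in (3) and Pinsker's inequality give $\mathbf E\|\nu_z-\Theta\|^2\le2\zeta$. The law of $\Phi(z)$, averaged over $\Theta$, is therefore within $3\tau$ of $P_0$. By subadditivity and continuity of entropy,

$$H(\Psi)\le N\big(H(\pi P_0)+\omega(\tau)\big), \tag{12}$$

where $\omega(\tau)\ge0$ tends to zero with $\tau$.

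Now estimate each coordinate of $\Theta'$ by the total $\mu$-mass of the heavy letters that $\Psi$ assigns to its cell. The other letters have total mass at most $N\zeta$. By the first inequality in (3), the mean absolute error is at most $(N+2)\zeta$. A real variable with mean absolute value at most $a$ has differential entropy at most $\log(2ea)$. Hence

$$H(\Psi)\ge I(\Theta';\Psi)\ge h(\Theta')-j\log\big(2e(N+2)\zeta\big). \tag{13}$$

Take $\zeta=2^{-N(\kappa(P_0)+\omega(\tau)+\tau)}$. Then (12) and (13) contradict each other for all large $N$, with a threshold that does not depend on the code, on $t$ or on $z^{t-1}$. For such $N$, we therefore have $\mathbf E_\Theta\,\epsilon>\zeta^2$ for every $t$ and $z^{t-1}$.

The probabilities of the histories $z^{t-1}$ do not depend on $\Theta$. Summing over them and over $t$ gives

$$\mathbf E_\Theta\Big[\tfrac1nI_\Theta(U;Z^n)\Big]\ge\zeta^2\quad\text{for all }n,$$

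where $I_\Theta$ denotes mutual information under the source $\Theta$. The quantity in brackets lies in $[0,\log N]$. The reverse Fatou lemma and (2) now yield

$$\sup_{P\in\mathcal P}\big(R_K(P)-H(P)\big)\ge\zeta^2.$$

Letting $\tau\to0$, we obtain

$$\limsup_{N\to\infty}\frac1N\log\frac1{\rho_N(\mathcal P)}\le2\kappa(P_0).$$

Interior points are dense in $\mathcal P$ and $\kappa$ is continuous, so Theorem 2 follows. ∎
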